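# Constant Memory and Bounded Mindchanges: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinber and Stephan showed that a class of languages which is learnable from text with $c$ memory states is also learnable with $2c-2$ mindchanges and $3^cc^2$ states. They left open whether this growth of the memory is needed. We determine the growth up to a constant factor for every mindchange bound from $2c-2$ on. If $2c-2+k$ mindchanges are permitted, the number of states needed in the worst case is

$$\Theta\!\left(2^c+c\,2^c\,\frac{e^{-k^2/(8c)}}{1+k/\sqrt c}\right).$$

So the least mindchange bound costs $\Theta(c2^c)$ states. About $\sqrt{8c\ln c}$ additional mindchanges reduce the cost to $\Theta(2^c)$, and no larger allowance reduces its order further. The formula holds for unrestricted, conservative, weakly monotonic and dual weakly monotonic learning. If any constant bound on the mindchanges is acceptable, the cost is $\Theta(2^c)$ also for strongly monotonic, monotonic and dual monotonic learning.

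## 1 Introduction

A learner with finitely many memory states may still produce infinitely many different hypotheses, since it computes them from the current input word. It may also change its mind arbitrarily often before it converges. Kinber and Stephan [10, Theorem 5.2] discovered that the second phenomenon can always be removed. They translated every learner with $c$ states into one with at most $2c-2$ mindchanges and $3^cc^2$ states, preserving the usual monotonicity requirements. They proved that $2c-2$ cannot be lowered and remarked that the number of states might not be optimal.

Their model of long term memory comes from Freivalds, Kinber and Smith [8]. Learners with a constant number of states were later studied by Carlucci, Case, Jain and Stephan [1] and by Case and Kötzing [3], mainly with regard to U-shapes. Kötzing and Seidel [11] compared iterative learners with learners that use finitely many states on each text. To our knowledge, the bound $3^cc^2$ has not been improved, and no exponential lower bound for the translation has appeared.

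We show that the translation is necessarily exponential and that the correct base is 2. We also determine how its cost depends on the number of mindchanges. Roughly speaking, the new learner has to know two things about the old one: the set of states visited so far and the present state. The set accounts for a factor $2^c$, which no constant mindchange bound can avoid. The present state accounts for a factor $c$. This factor can be saved for all sets of one given size at the price of two mindchanges, and there is essentially no cheaper way to save it. The best sizes to choose lie near $c/2$, which explains the Gaussian term in the formula.

Several tools are borrowed. The upper bound uses the device of [10], also employed in [11], of simulating a learner on a text into which earlier data are inserted. It combines this device with the covering codes of Cooper, Ellis and Kahng [5]. One lower bound ends with the chain counting behind the theorems of Erdős [6] and Lubell [12]. The other combines pumping with the recursion theorem, a combination already used in [8]. Both use words which tell the learner what to do, in the spirit of the self-learning classes of [4].

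## 2 The Learning Model

We use Gold's model [9] of learning from text. $W_e$ is the $e$-th r.e. subset of $\Sigma^*$ in an acceptable numbering. A text for $L$ is an infinite sequence over $L\cup\{\#\}$ which contains every word of $L$. The set of words in a sequence $\sigma$ is $range(\sigma)$, and $\lambda$ is the empty sequence. Finite objects are coded as words by $\langle\cdot\rangle$.

**Definition 2.1** An inductive inference machine (IIM) *with $c$ states* has the state set $Q=\{1,\dots,c\}$ and starts in state 1. When it reads $x\in\Sigma^*\cup\{\#\}$ in state $q$, it computes from $(q,x)$ a new state $\delta(q,x)$ and an output. The output is an index, called a *guess*, or the symbol "?". Both functions are partial recursive.

The IIM *learns* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, all its steps are defined and its guesses form a nonempty sequence which is finite or eventually constant, with an index of $L$ as final value. This criterion is called LIM. A *mindchange* is a guess which differs from the preceding guess.

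**Definition 2.2** As in [10], the following requirements refer to all guesses $e=M(\sigma)$ and $e'=M(\sigma')$, where $\sigma\preceq\sigma'$ are initial segments of a text for some $L\in\mathcal L$.

| Criterion | Requirement |
|---|---|
| SMON | $W_e\subseteq W_{e'}$ |
| SMON$^{\rm d}$ | $W_e\supseteq W_{e'}$ |
| MON | $W_e\cap L\subseteq W_{e'}\cap L$ |
| MON$^{\rm d}$ | $W_e\cup L\supseteq W_{e'}\cup L$ |
| CONV | $range(\sigma')\subseteq W_e\Rightarrow e=e'$ |
| WMON | $range(\sigma')\subseteq W_e\Rightarrow W_e\subseteq W_{e'}$ |
| WMON$^{\rm d}$ | $range(\sigma')\subseteq W_e\Rightarrow W_e\supseteq W_{e'}$ |

Together with LIM these are eight criteria. A CONV learner satisfies WMON and WMON$^{\rm d}$. A SMON learner satisfies MON, and it satisfies MON$^{\rm d}$ because it guesses only subsets of $L$.

**Definition 2.3** Let $\mathcal A$ be one of the criteria, $c\ge2$ and $k\ge0$. Then $s_{\mathcal A}(c,k)$ is the least $m$ such that every class which is $\mathcal A$ learnable with $c$ states is $\mathcal A$ learnable with $m$ states and at most $2c-2+k$ mindchanges. The number $s_{\mathcal A}(c,\infty)$ is defined in the same way, with an arbitrary constant bound on the mindchanges.

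Finally, $B(n,r)$ denotes the sum of $\binom n0,\dots,\binom nn$ with the $r$ largest terms omitted. Thus $B(n,0)=2^n$, and $B(n,r)=0$ for $r>n$.

## 3 Technical Summary

In this overview $r=\lfloor k/2\rfloor$.

**Saving memory by mindchanges:**
For all eight criteria, $2cB(c,r)+O(2^c)$ states suffice for $2c-2+k$ mindchanges. For $k=0$, $(c+1)2^{c-1}$ states suffice (Theorem 4.2).

**The cost of few mindchanges:**
Some class of regular languages is conservatively learnable with $c$ states, but needs at least $(c-1)(B(c-2,r)-1)/3$ states if only $2c-2+k$ mindchanges are permitted. This holds even for nonrecursive learners (Theorem 5.1).

**The cost of any mindchange bound:**
Some class of finite languages has a $c$-state learner satisfying all criteria other than SMON$^{\rm d}$, but every partial recursive learner with boundedly many mindchanges needs at least $2^{c-2}$ states (Theorem 6.1).

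**The trade-off:**
For LIM, CONV, WMON and WMON$^{\rm d}$ these bounds agree up to an absolute constant factor, for all $c$ and $k$ (Theorem 7.1).

## 4 Saving Memory by Mindchanges

Let $M$ be a $c$-state learner for $\mathcal L$. We consider machines $N$ which keep a *current state* $q$ of $M$, initially 1, and treat each input $x$ in one of two ways.

- $N$ *copies*: it gives the output of $M$ on $(q,x)$, and $\delta(q,x)$ becomes current.
- $N$ *skips*: it outputs "?", and $q$ stays current.

Let $q_n$ be the current state after $n$ steps. A state is *old* after $n$ steps if it equals $q_j$ for some $j$ such that $N$ has guessed in one of the steps $j+1,\dots,n$. Old states remain old.

**Lemma 4.1** *If $N$ skips $x$ only when $\delta(q,x)$ is old, then $N$ learns $\mathcal L$ and satisfies each of the eight criteria which $M$ satisfies.*

**Proof:** Let $x_1x_2\dots$ be a text for $L\in\mathcal L$. We define $\lambda=\tau_0\prec\tau_1\prec\cdots$ with three properties:

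- $range(\tau_n)=range(x_1\dots x_n)$;
- $\tau_n$ leads $M$ to $q_n$;
- the last guess of $M$ on $\tau_n$ is the last guess of $N$ on $x_1\dots x_n$, or neither has guessed.

If $N$ copies $x_{n+1}$, put $\tau_{n+1}=\tau_nx_{n+1}$. If $N$ skips, then $\delta(q_n,x_{n+1})=q_j$ for some $j$ as in the definition of an old state. Write $\tau_n=\tau_j\eta$ and put $\tau_{n+1}=\tau_nx_{n+1}\eta$. The string $\eta$ leads $M$ from $q_j$ to $q_n$, and $M$ guesses at least once on the way. So $M$ has the same state and the same last guess after $\tau_{n+1}$ as after $\tau_n$.

The limit of the $\tau_n$ is a text for $L$. Hence all computations used by $N$ are defined, and $N$ converges to the index to which $M$ converges on this text. Whenever $N$ guesses in step $n$, its guess is $M(\tau_n)$, and both machines have seen the same words. So each requirement of Definition 2.2 passes from $M$ to $N$. ∎

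We need the following result of Cooper, Ellis and Kahng [5, Corollary 8], stated for radius 1 and after taking complements. *There is a constant $\gamma$ such that for every $c$ there is a family $\mathcal C$ of at most $\gamma2^c/c$ subsets of $Q$ with this property: every $S\subseteq Q$ has a subset $C\in\mathcal C$ with $|S-C|\le1$.*

**Theorem 4.2** *For each of the eight criteria $\mathcal A$,*

$$s_{\mathcal A}(c,k)\le 2c\,B(c,\lfloor k/2\rfloor)+3\gamma2^c\qquad\text{and}\qquad s_{\mathcal A}(c,0)\le(c+1)2^{c-1}.$$

**Proof:** Let $J$ be the set of those $i$ for which $\binom ci$ is omitted from $B(c,\lfloor k/2\rfloor)$. The machine $N$ works in rounds. A round begins with a set $S$ of states which contains the current state and all of whose members have been current at some time. The first round begins with $S=\{1\}$. Each round has a counter $z$, initially 0. Below, $q$ is the current state before the step and $q'=\delta(q,x)$.

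If $|S|\notin J$, the round is *plain*. $N$ stores $(S,q,z)$ and acts as follows.

- If $q'\notin S$, it copies and closes the round. The next round begins with $S\cup\{q'\}$.
- If $q'\in S$ and $z=0$, it copies. If this produces a guess, it sets $z=1$.
- If $q'\in S$ and $z=1$, it skips.

When $z=1$, all members of $S$ are old. Apart from the closing step, the round contains at most one guess.

If $|S|\in J$, the round is *sparse*. $N$ replaces $S$ by a subset $C\in\mathcal C$ with $|S-C|\le1$ and stores $(C,q,z)$. It applies the first rule which fits.

- If $z=0$, it copies. If this produces a guess, it sets $z=1$.
- If $q'\in C$, or if $z=2$ and $q'=q$, it skips.
- If $q\in C$, it copies.
- If $q'=q$, it copies. If this produces a guess, it sets $z=2$.
- Otherwise $q$ and $q'$ are distinct states outside $C$. It copies and closes the round. The next round begins with $C\cup\{q,q'\}$.

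When $z\ge1$, all members of $C$ are old. When $z=2$, the state $q$ is old too. The third rule applies at most once, since afterwards the current state stays outside $C$. So apart from the closing step the round contains at most three guesses, one each from the first, third and fourth rule.

By Lemma 4.1, $N$ learns $\mathcal L$ under the same criteria as $M$. Every round begins with a larger set than its predecessor; for a sparse predecessor this follows from $|C|+2\ge|S|+1$. Hence there are at most $c$ rounds, at most $c-1$ closing steps and at most $|J|$ sparse rounds. The number of guesses is at most

$$(c-1)+c+2|J|\le2c-1+k.$$

Plain rounds use at most $2cB(c,\lfloor k/2\rfloor)$ memory states. Sparse rounds use at most $3c|\mathcal C|\le3\gamma2^c$.

If $k=0$, all rounds are plain and always $1,q\in S$. There are $2^{c-1}+(c-1)2^{c-2}$ such pairs $(S,q)$ and two values of $z$. This gives $(c+1)2^{c-1}$ states. ∎

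We count mindchanges as in the proof of [10, Theorem 5.2]. The definition in [10] additionally forbids returning to an abandoned index. Our lower bounds apply all the more to such learners. Theorem 4.2 also holds in this stricter sense for the seven criteria other than CONV. Indeed, $N$ never guesses twice from the same memory state, since repeating the input in between would produce arbitrarily many guesses. So padding each guess with the memory state makes all guesses distinct.

## 5 The Cost of Few Mindchanges

A sparse round spends two extra mindchanges to save a factor of order $c$ on the sets of one size. The next theorem shows that this price cannot be reduced.

**Theorem 5.1** *For every $c\ge2$ there is a class $\mathcal H$ of regular languages which is* CONV *learnable with $c$ states and has the following property. For every $k\ge0$, every learner for $\mathcal H$ with at most $2c-2+k$ mindchanges, recursive or not, has at least*

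$$\frac{c-1}{3}\Bigl(B(c-2,\lfloor k/2\rfloor)-1\Bigr)$$

*states.*

**Proof:** We first define the class and its learner. Then we show that an arbitrary learner can waste mindchanges only rarely, and that avoiding waste requires many states.

*The class.* An *instruction* is a triple $(q,p,D)$ with $q,p\in Q$ and $D$ a finite set of words. Let $I$ be a set of instructions with distinct first components and let $j$ be a number. The *block* $[I,j]$ consists of the words $u{*}1^n$, $n\ge0$, where $u$ is a binary code of $(I,j)$. Let $e(D,I,j)$ be an index of $D\cup[I,j]$, computed from $D,I,j$.

The machine $M$ works as follows. If it reads a word of $[I,j]$ in state $q$ and $I$ contains an instruction $(q,p,D)$, it *executes* this instruction: it goes to $p$ and guesses $e(D,I,j)$. We then say that the word has the *move* $q\to p$. In all other cases $M$ keeps its state and outputs "?".

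Let $1,q\in S\subseteq Q$. We say that a finite set $D$ of words

- is *inside $S$* if all moves of its words begin and end in $S$;
- *gathers $S$ at $q$* if it is inside $S$, none of its words has a move from $q$ to another state, and either $S=\{q\}$ or a single word of $D$ has all moves $s\to q$ with $s\in S-\{q\}$;
- *rests at $(S,q)$* if it gathers $S$ at $q$ and none of its words has the move $q\to q$.

*Admissible* sets of instructions are defined inductively, and the words in their blocks are also called admissible. For finite sets $D,D'$ of admissible words, the following are admissible:

1. $\{(s,p,D):s\in S\}$, if $D$ is inside $S$ and $p\notin S$.
2. $\{(q,q,D)\}$, if $D$ rests at $(S,q)$.
3. $\{(q,q,D),(q',q',D')\}$, if $D$ rests at $(S,q)$, $D'$ rests at $(S',q')$, $q'\notin S$ and $q\notin S'$.
4. $\{(q,p,D)\}$, if $D$ gathers $S$ at $q$ and $p\notin S$.
5. $\{(q,p,D),(p,p,D)\}$, if $p\notin S$ and $D$ is the union of a set gathering $S$ at $q$ and a set of words whose only move is $q\to p$.

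The class $\mathcal H$ consists of all $D\cup[I,j]$ such that $I$ is admissible and $D$ is the third component of an instruction in $I$. These languages are regular.

*$M$ learns $\mathcal H$ conservatively.* Let $L=D\cup[I,j]$, with notation as in the list. In forms 2 and 3 put $p=q$. Consider any input from $L\cup\{\#\}$.

Until $M$ executes an instruction of $I$, it stays in $S$, or in $S\cup\{p\}$ for form 5. So the first such instruction leads to $p$ and yields the correct guess $e(D,I,j)$. No word of $D$ has a move from $p$, and the only possible instruction of $I$ from $p$ is $(p,p,D)$. Hence $M$ makes no other guess afterwards.

On a text for $L$, an instruction of $I$ is indeed executed. For form 1 this happens at the first word of the block. For the other forms, suppose that it never happens. Then from some point on $M$ is in $q$, or in $\{q,p\}$ for form 5. But infinitely many words of the block are still to come, a contradiction.

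Finally, suppose that $M$ guesses $e(D,I,j)$ on a text for any member of $\mathcal H$. Then $I$ is admissible. As long as the data lie in $D\cup[I,j]$, the preceding analysis applies and shows that $M$ keeps this guess. So $M$ is conservative.

*Forcing a guess.* Let $N$ learn $\mathcal H$ with $m$ states and at most $2c-2+k$ mindchanges. Let $g(\sigma)$ be the number of different guesses of $N$ on $\sigma$. On initial segments of texts for $\mathcal H$ we have $g\le2c-1+k$.

Suppose that $\sigma$ and $\sigma'$, possibly equal, lead $N$ to the same state, and that $range(\sigma')$ is a third component in an admissible set $I$. Then there is a nonempty string $\tau$ of words from one block $[I,j]$ with

$$g(\sigma\tau)>g(\sigma).$$

To see this, choose $j$ such that no guess on $\sigma$ or $\sigma'$ is an index of $range(\sigma')\cup[I,j]$. On $\sigma'$ followed by an enumeration of $[I,j]$, the machine $N$ must guess such an index, say at the end of $\sigma'\tau$. It makes the same guess at the end of $\sigma\tau$. We call this *forcing from $\sigma'$*. Afterwards $\sigma\tau$ and $\sigma'\tau$ again lead $N$ to a common state.

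*Positions.* A *position* is a pair $(S,q)$ with $1,q\in S\subseteq Q$ and $q\ne1$. A *history* for $(S,q)$ is a string of admissible words whose range rests at $(S,q)$. By form 2, every history begins a text for a member of $\mathcal H$. An *extension inside $S$* of a history is an extension by admissible words on which $N$ is defined and whose range is inside $S$. We use the same terms for the pair $(\{1\},1)$, which has the history $\lambda$.

Forcing with form 2 gives every history an extension inside $S$ with a larger value of $g$. For any $p\notin S$, forcing with form 1 turns an extension inside $S$ into a history for $(S\cup\{p\},p)$ and increases $g$ again. In particular, every position has a history.

For each position choose a history $\sigma_{S,q}$ with the largest value of $g$, and call this value $G(S,q)$. A position with $S\ne Q$ is *wasteful* if $\sigma_{S,q}$ has an extension inside $S$ with $g\ge G(S,q)+3$. It is *tight* otherwise. For $p\notin S$ we obtain

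$$G(S\cup\{p\},p)\ \ge\ G(S,q)+\begin{cases}4&\text{if $(S,q)$ is wasteful;}\\2&\text{if $(S,q)$ is tight.}\end{cases}$$

*Many positions are tight.* Take any ordering $1=q_1,q_2,\dots,q_c$ of $Q$. Suppose that $w$ of the positions $(\{q_1,\dots,q_i\},q_i)$, $2\le i\le c$, are wasteful. Since $G(\{1,q_2\},q_2)\ge2$, we have $G(Q,q_c)\ge2(c-1)+2w$. One more forcing with form 2 gives an initial segment of a text with at least $2c-1+2w$ different guesses. Therefore $w\le r=\lfloor k/2\rfloor$.

There are $(c-1)\binom{c-2}{i-2}$ positions with $|S|=i$. Let $f_i$ be the fraction of them which are wasteful. Averaging over all orderings gives $\sum_if_i\le r$. Since $0\le f_i\le1$, the number of wasteful positions is at most $c-1$ times the sum of the $r$ largest coefficients $\binom{c-2}{i-2}$. There are $c-1$ positions with $S=Q$. So at least $(c-1)(B(c-2,r)-1)$ positions are tight.

*Each state of $N$ serves at most three tight positions.* Consider distinct tight positions $(S,q)$ and $(S',q')$ whose chosen histories $\sigma$ and $\sigma'$ lead $N$ to the same state. We establish two facts.

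(a) *$q\ne q'$.* Otherwise $S\ne S'$, and by symmetry there is $p\in S-S'$. Force three times, from $\sigma'$ and its successive extensions: with form 2 at $q$, then with form 4 for $q,p$, then with form 5 for $q,p$. Append the same three strings to $\sigma$. This increases $g(\sigma)$ by at least 3. All moves of the new words lie within $\{q,p\}\subseteq S$. So $(S,q)$ is wasteful, a contradiction.

(b) *$q'\in S$ or $q\in S'$.* Otherwise form 3 gives an admissible $I$ with $D=range(\sigma)$ and $D'=range(\sigma')$. Choose $j$ such that no guess on $\sigma$ is an index of $D\cup[I,j]$. Append one enumeration of $[I,j]$ to both $\sigma$ and $\sigma'$. The machine $N$ must guess during this enumeration, so it converges to the same index on both texts. But $D\cup[I,j]$ contains a word with the move $1\to q$ and $D'\cup[I,j]$ does not, a contradiction.

Now assume that four tight positions share a state. By (a) their second components are distinct. By (b) each of the six pairs gives at least one membership of the form $q'\in S$. So one of the four positions, say $(S,q)$, has $q',q''\in S$ for two others, $(S',q')$ and $(S'',q'')$. By (b) we may name these such that $q'\in S''$. Let $\sigma,\sigma',\sigma''$ be the three chosen histories.

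Force from $\sigma'$ with form 2, obtaining $\tau_1$. Its words have only the move $q'\to q'$, so $\sigma''\tau_1$ is still a history for $(S'',q'')$. Force from $\sigma''\tau_1$ with form 2, obtaining $\tau_2$. Then $\sigma\tau_1\tau_2$ is still a history for $(S,q)$, and forcing from it with form 2 gives $\tau_3$. Each forcing is chosen to increase $g$ on the extension of $\sigma$. Thus $\sigma\tau_1\tau_2\tau_3$ is an extension inside $S$ with $g\ge G(S,q)+3$, contrary to tightness.

Hence $3m\ge(c-1)(B(c-2,r)-1)$. ∎

## 6 The Cost of Any Mindchange Bound

Theorem 5.1 says nothing when $k$ is large. The next theorem shows that order $2^c$ states remain necessary, even if the bound on the mindchanges may depend on the language.

**Theorem 6.1** *For every $c\ge2$ there is a class $\mathcal L$ of finite languages such that*

(a) *some $c$-state IIM learns $\mathcal L$ and satisfies both* SMON *and* CONV;

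(b) *if a partial recursive IIM learns $\mathcal L$, and for each $L\in\mathcal L$ its number of mindchanges on texts for $L$ is bounded, then it has at least $2^{c-2}$ states.*

**Proof:** Let $\mathcal S$ be the family of the $2^{c-2}$ sets $S$ with $1\in S\subseteq\{1,\dots,c-1\}$. A *type* is a triple $(S,T,p)$ with $S,T\in\mathcal S$ and $p\in S$. Let $A$ be the set of all types, and let $A_S$ be the set of those with first component $S$.

An *ordinary word* is a code $\langle t,a,b\rangle$ of a type and two indices. On $\langle(S,T,p),a,b\rangle$, the machine $M$ in state $q$

- goes to $p$ and guesses $a$, if $q\in T\cap S$;
- goes to $c$ and guesses $b$, if $q\in T-S$;
- stays in $q$ without a guess, if $q\notin T$.

For each finite set $D$ of ordinary words there is also a *closing word* $\langle D\rangle$. On it, $M$ goes from any state to $c$ and guesses an index of $D\cup\{\langle D\rangle\}$ computed from $D$. All other inputs are ignored.

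Put $K(T,a,b)=\{\langle t,a,b\rangle:t\in A_T\}$. The class $\mathcal L$ contains the following languages $L$.

(I) $L=K(T,a,b)$, provided that $W_a=L$.

(II) $L=K(T,a,b)\cup\{y\}$ with $y=\langle(S,T,p),b,b'\rangle$ and $p\in S-T$, provided that $W_a=K(T,a,b)$ and $W_b=W_{b'}=L$.

(III) $L=D\cup\{\langle D\rangle\}$, provided that $W_a=W_b=\emptyset$ for all $\langle t,a,b\rangle\in D$.

**Proof of (a):** On words from $K(T,a,b)$, the machine stays in $T$ and guesses only $a$. It does guess on the word of type $(T,T,1)$. This settles (I).

In (II), the first occurrence of $y$ sends $M$ to $p$ with the guess $b$, or to $c$ with the guess $b'$. In state $c$ it ignores all of $L$. In state $p$ it ignores $y$, and a word of $K(T,a,b)$ can only send it to $c$ with the guess $b$. So $M$ converges correctly. Its only possible mindchange leads from $W_a$ to the superset $L$ and occurs on $y\notin W_a$.

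In (III), $M$ guesses only the empty set until the closing word appears, and each of these guesses is inconsistent when it is made. From then on $M$ guesses one correct index. So SMON and CONV hold in all three cases.

**Proof of (b):** Assume that $N$ is such a learner with $m<2^{c-2}$ states. By Ramsey's theorem there is an $R$ such that every colouring of the pairs from $\{1,\dots,R\}$ with $m^{m|A|}$ colours has a homogeneous set of size six. By the recursion theorem for several programs, in its one-one form [2], there are distinct indices $e_1,\dots,e_R$ whose sets are enumerated by the following procedure. Let $D$ consist of all $\langle t,e_i,e_j\rangle$ with $t\in A$ and $i<j$. Nothing is enumerated before Step 4.

*Step 1.* Compute the set $Z$ of states which $N$ reaches on strings over $D\cup\{\#\}$, together with all transitions and outputs from $Z$ on these inputs.

*Step 2.* If this finite automaton has a closed walk containing two different guesses, stop.

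*Step 3.* Colour each pair $i<j$ by the map $Z\times A\to Z$ which gives the transitions of $N$ on the words $\langle t,e_i,e_j\rangle$. Find a homogeneous set of size six. Call the corresponding indices $a_1,b_1,b_1',a_2,b_2,b_2'$, in the order of their places in the list $e_1,\dots,e_R$. The common colour, together with the transitions on $\#$, defines an automaton over $A\cup\{\#\}$.

For each $S\in\mathcal S$, restrict this automaton to the inputs $A_S\cup\{\#\}$. Choose a strongly connected component $C_S$ of the restriction which is reachable from the initial state and which no transition leaves. Since $m<|\mathcal S|$, there are distinct $S,T$ and a state $\rho\in C_S\cap C_T$. Name them such that there is some $p\in S-T$.

*Step 4.* For $\nu=1,2$ let $K_\nu=K(T,a_\nu,b_\nu)$ and $y_\nu=\langle(S,T,p),b_\nu,b'_\nu\rangle$. Enumerate

$$W_{a_\nu}=K_\nu,\qquad W_{b_\nu}=W_{b'_\nu}=K_\nu\cup\{y_\nu\}.$$

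Suppose that Step 4 is not reached. Then all $W_{e_i}$ are empty, and $D\cup\{\langle D\rangle\}\in\mathcal L$. Every string over $D\cup\{\#\}$ begins a text for this language, so Step 1 terminates. The procedure does not stop in Step 2, because repeating such a walk would give arbitrarily many mindchanges on texts for this language. Step 3 always terminates. So Step 4 is reached after all.

The four distinct languages $K_1$, $K_2$, $K_1\cup\{y_1\}$ and $K_2\cup\{y_2\}$ therefore belong to $\mathcal L$. Choose a string $\alpha$ over $A_T\cup\{\#\}$ which leads to $\rho$ and contains every type of $A_T$. It exists because one can go to $\rho$, read all these types without leaving $C_T$, and return to $\rho$. Let $\alpha_\nu$ arise from $\alpha$ by replacing each type $t$ by $\langle t,a_\nu,b_\nu\rangle$. Then $\alpha_\nu$ has range $K_\nu$ and leads $N$ to $\rho$. The four languages have the texts

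$$\alpha_1\#^\infty,\qquad\alpha_2\#^\infty,\qquad\alpha_1y_1\#^\infty,\qquad\alpha_2y_2\#^\infty.$$

The type of $y_\nu$ lies in $A_S$. So after $\alpha_\nu$, each of the four runs stays within $C_S$. Any two transitions used there lie on a common closed walk over $D\cup\{\#\}$. By Step 2, all guesses on these transitions are one and the same index.

Thus the final guess on each text is this index, the last guess on $\alpha_1$, or the last guess on $\alpha_2$. Three indices cannot describe four distinct languages, a contradiction. ∎

## 7 Combining the Bounds

**Theorem 7.1** *Let $c\ge2$ and $k\ge0$. All implied constants below are absolute.*

(a) *If $\mathcal A$ is* LIM, CONV, WMON *or* WMON$^{\rm d}$, *then*

$$s_{\mathcal A}(c,k)=\Theta\!\left(2^c+c\,2^c\,\frac{e^{-k^2/(8c)}}{1+k/\sqrt c}\right).$$

(b) *If $\mathcal A$ is any of the seven criteria other than* SMON$^{\rm d}$, *then $s_{\mathcal A}(c,\infty)=\Theta(2^c)$, and $s_{\mathcal A}(c,k)=\Theta(2^c)$ for all $k\ge\sqrt{8c\ln c}$.*

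**Proof:** All the numbers $s_{\mathcal A}$ lie between 1 and $(c+1)2^{c-1}$, so we may assume that $c$ is large. Put $r=\lfloor k/2\rfloor$ and $\phi=e^{-k^2/(8c)}/(1+k/\sqrt c)$.

The normal approximation to binomial tails [7, Chapter VII] gives

$$B(n,r)=\Theta\!\left(\frac{2^n\,e^{-r^2/(2n)}}{1+r/\sqrt n}\right)$$

for large $n$, uniformly for $0\le r\le n^{3/5}$. So for $k\le c^{3/5}$, both $B(c,r)$ and $B(c-2,r)$ are $\Theta(2^c\phi)$. For larger $k$, these two numbers and $2^c\phi$ are all $O(2^c/c)$, since they do not increase with $k$.

Theorem 4.2 now gives $s_{\mathcal A}(c,k)=O(2^c+c2^c\phi)$ for every criterion. If $k\ge\sqrt{8c\ln c}$, then $c\phi\le1$ and this bound is $O(2^c)$.

The learner of Theorem 6.1 satisfies all seven criteria in (b). So for each of them $s_{\mathcal A}(c,k)\ge s_{\mathcal A}(c,\infty)\ge2^{c-2}$, which proves (b). The learner of Theorem 5.1 satisfies the four criteria in (a). For them the larger of the two lower bounds is $\Omega(2^c+c2^c\phi)$. ∎

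The constant 8 in the threshold is exact for the criteria in (a). For every fixed $0<\varepsilon<1$, an allowance of $k\le(1-\varepsilon)\sqrt{8c\ln c}$ makes $s_{\mathcal A}(c,k)/2^c$ tend to infinity.

## 8 Conclusion

The bound $3^cc^2$ of Kinber and Stephan can be lowered to $(c+1)2^{c-1}$ without an additional mindchange. For unrestricted, conservative and both kinds of weakly monotonic learning this is optimal up to a constant factor, and it stays optimal if $O(\sqrt c)$ further mindchanges are permitted. Beyond that the cost falls along a Gaussian curve until it reaches order $2^c$, where it remains.

Two cases are left open. For SMON, MON and MON$^{\rm d}$ the cost of an arbitrary constant bound is $\Theta(2^c)$, but for small $k$ our bounds differ by a factor of order $c$. For SMON$^{\rm d}$ we have proved only the upper bounds.

## References

[1] Carlucci, L., Case, J., Jain, S., and Stephan, F. (2007), Results on memory-limited U-shaped learning, *Information and Computation* **205**, pp. 1551–1573.

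[2] Case, J. (1974), Periodicity in generations of automata, *Mathematical Systems Theory* **8**, pp. 15–32.

[3] Case, J., and Kötzing, T. (2010), Solutions to open questions for non-U-shaped learning with memory limitations, *in* "Proceedings of the 21st International Conference on Algorithmic Learning Theory".

[4] Case, J., and Kötzing, T. (2010), Strongly non-U-shaped learning results by general techniques, *in* "Proceedings of the 23rd Conference on Learning Theory".

[5] Cooper, J.N., Ellis, R.B., and Kahng, A.B. (2002), Asymmetric binary covering codes, *Journal of Combinatorial Theory, Series A* **100**, pp. 232–249. Numbering as in arXiv:math/0309081.

[6] Erdős, P. (1945), On a lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society* **51**, pp. 898–902.

[7] Feller, W. (1968), "An Introduction to Probability Theory and Its Applications", Vol. 1, third edition, Wiley, New York.

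[8] Freivalds, R., Kinber, E., and Smith, C.H. (1995), On the impact of forgetting on learning machines, *Journal of the ACM* **42**, pp. 1146–1168.

[9] Gold, E.M. (1967), Language identification in the limit, *Information and Control* **10**, pp. 447–474.

[10] Kinber, E., and Stephan, F. (1995), Language learning from texts: mind changes, limited memory and monotonicity (extended abstract), *in* "Proceedings of the 8th Annual Conference on Computational Learning Theory", pp. 182–189.

[11] Kötzing, T., and Seidel, K. (2020), Learning languages in the limit from positive information with finitely many memory changes, arXiv:2010.04782.

[12] Lubell, D. (1966), A short proof of Sperner's lemma, *Journal of Combinatorial Theory* **1**, p. 299.
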